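\documentclass[aps,onecolumn,nofootinbib,tightenlines,10pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Fidelity of Recovery in Finite Dimensions:\\ Elementary Proofs of Multiplicativity and of the Fawzi-Renner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta and Tomamichel [arXiv:1502.07973] used semi-definite programming duality to prove that the fidelity of recovery (FoR) is multiplicative on tensor products. Combining this with quantum state redistribution, they rederived the Fawzi-Renner lower bound on the conditional quantum mutual information (CQMI). We give short, self-contained proofs of both results in their original generality, that is, for arbitrary states of finite-dimensional systems. Multiplicativity follows by differentiating the fidelity at an optimal channel and then absorbing one tensor factor into the recovery map for the other. No semi-definite program or minimax theorem appears. The Fawzi-Renner bound follows by completing a square, because the maximizers in Kosaki's formula for the conditional entropy are the Kraus operators of a recovery channel. This needs neither many copies of the state nor complex analysis, and it does not assume strong subadditivity.
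\end{abstract}

\maketitle

\section{Introduction}

All systems in this paper are finite-dimensional, and logarithms are natural. With $H(X)_\rho:=-\tr[\rho_X\log\rho_X]$, a state $\rho_{ABC}$ has conditional quantum mutual information (CQMI)
\begin{align}
I(A\!:\!B|C)_\rho:=H(AC)_\rho+H(BC)_\rho-H(ABC)_\rho-H(C)_\rho\,.
\end{align}
Lieb and Ruskai proved strong subadditivity, $I(A\!:\!B|C)_\rho\geq0$~\cite{lieb73}. Fawzi and Renner~\cite{fr15} showed that when the CQMI is small, $A$ can be approximately rebuilt from $C$:
\begin{align}\label{eq:fr}
I(A\!:\!B|C)_\rho\geq-\log F(A;B|C)_\rho\,,\qquad F(A;B|C)_\rho:=\max_{\Lambda_{C\to AC}}F\big(\rho_{ABC},\Lambda(\rho_{BC})\big)\,.
\end{align}
The maximum runs over channels, i.e., completely positive trace-preserving maps, and $F(\rho,\eta):=\|\sqrt\rho\sqrt\eta\|_1^2$ is the fidelity. The quantity $F(A;B|C)_\rho$ is the fidelity of recovery (FoR) of Seshadreesan and Wilde~\cite{sw15}. Berta and Tomamichel~\cite{bt16} extended it to arbitrary pairs of states,
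\begin{align}\label{eq:for}
F(\rho_{AB}\|\sigma_{AC}):=\max_{\Lambda_{C\to B}}F\big(\rho_{AB},\Lambda(\sigma_{AC})\big)\,.
\end{align}
They proved that~\eqref{eq:for} is multiplicative on tensor products, and used this to give a new proof of~\eqref{eq:fr}.

The proof of multiplicativity in~\cite{bt16} purifies $\sigma_{AC}$, represents $\Lambda$ by its Choi operator, writes the square root of~\eqref{eq:for} as a semi-definite program (SDP), and tensors feasible points of the dual. Berta, Fawzi and Tomamichel~\cite{bft17} treat measured divergences in a similar way, using Sion's minimax theorem followed by strong duality. One can also express the FoR as the value of a quantum interactive proof~\cite{cooney16} and appeal to a parallel repetition theorem~\cite{kw00}.

The proofs of~\eqref{eq:fr} that we know of are of two kinds. The first kind passes to many copies of the state. It uses de Finetti reductions~\cite{fr15}, state redistribution~\cite{bhos15,bt16}, or pinching~\cite{sth16}. The second kind works with analytic functions on a strip. It uses the three-line theorem~\cite{wilde15}, Hirschman's refinement of that theorem~\cite{junge18,sbt17}, or the Poisson formula~\cite{yang26}. Complex interpolation also underlies the R\'enyi CQMIs of George, Berta and Tomamichel~\cite{gbt26}, whose properties include both multiplicativity and~\eqref{eq:fr}. Real-variable arguments with resolvents have given recovery bounds too, but with state-dependent constants~\cite{cv20,gw21}.

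Here we prove both results of~\cite{bt16} by elementary linear algebra and calculus. One derivative expresses the FoR as an infimum over a single operator, which we call a witness (Section~\ref{sec:witness}). A conditioning argument shows that tensor products of witnesses are witnesses, and multiplicativity follows (Section~\ref{sec:mult}). We then prove~\eqref{eq:fr} on a single copy by comparing the maxima of two quadratic functions (Section~\ref{sec:fr}). The channel obtained in this way depends only on $\rho_{AC}$, so we also recover the universal form of~\eqref{eq:fr} due to Sutter, Fawzi and Renner~\cite{sfr16}. The two proofs share only the identities~\eqref{eq:tight} below and can be read independently.

\section{Fidelity of Recovery as an Infimum over Witnesses}\label{sec:witness}

We write $\cS(A)$ for the states on $A$, $\pi_A$ for the maximally mixed state, and $X>0$ for a positive definite operator $X$. Identity operators and identity channels on the remaining systems are usually left implicit. We use $F(\rho,\eta)=\big(\tr(\sqrt\rho\,\eta\sqrt\rho)^{1/2}\big)^2$ also for unnormalized $\rho,\eta\geq0$. This function is continuous, and it is multiplicative on tensor products.

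We begin with the fidelity itself. For $R>0$, the Cauchy-Schwarz inequality $\|XY\|_1\leq\|X\|_2\|Y\|_2$ with $X=\sqrt\rho R^{-1/2}$ and $Y=R^{1/2}\sqrt\eta$ gives
\begin{align}\label{eq:cs}
F(\rho,\eta)\leq\tr[\rho R^{-1}]\cdot\tr[R\eta]\,.
\end{align}
For $\rho,\eta>0$, equality holds with the choice
\begin{align}\label{eq:choice}
G:=(\sqrt\rho\,\eta\sqrt\rho)^{1/2}\,,\qquad\omega:=\tr[G]\,G\,,\qquad R:=\sqrt\rho\,\omega^{-1}\sqrt\rho\,,
\end{align}
since cyclicity of the trace gives
\begin{align}\label{eq:tight}
\tr[R\eta]=\tr[\omega^{-1}G^2]=1\qquad\text{and}\qquad\tr[\rho R^{-1}]=\tr[\omega]=F(\rho,\eta)\,.
\end{align}
This is Alberti's characterization of the fidelity~\cite{alberti83}. To extend it to the FoR, call $R_{AB}>0$ a \emph{witness} for $\sigma_{AC}$ if
\begin{align}
\tr\big[R_{AB}\,\Lambda(\sigma_{AC})\big]\leq1\quad\text{for every channel }\Lambda_{C\to B}\,.
\end{align}

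\begin{lemma}\label{lem:witness}
For all $\rho_{AB}\in\cS(AB)$ and $\sigma_{AC}\in\cS(AC)$,
\begin{align}
F(\rho_{AB}\|\sigma_{AC})=\inf\big\{\tr[\rho_{AB}R_{AB}^{-1}]\;:\;R_{AB}\textnormal{ is a witness for }\sigma_{AC}\big\}\,.
\end{align}
\end{lemma}

Formulas of this type are obtained in~\cite{bt16,bft17} from duality and minimax theorems. We only use that the fidelity cannot increase to first order at a maximizer. (Coutts, Girard and Watrous~\cite{cgw21} study such optimality conditions for channels in general.) The derivative we need is $\frac{\dd}{\dd t}\tr\sqrt{X+tY}\,\big|_{t=0}=\frac12\tr[X^{-1/2}Y]$, valid for $X>0$ and Hermitian $Y$.

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
The inequality ``$\leq$'' follows from~\eqref{eq:cs}. For the converse, fix $\eps>0$ and put $\rho_\eps:=\rho_{AB}+\eps1_{AB}$. The operators $\xi=\Lambda(\sigma_{AC})+\eps1_{AB}$, with $\Lambda$ a channel, are positive definite and form a compact convex set. Let $\eta$ maximize $F(\rho_\eps,\cdot)$ on this set, and define $G$ and $R$ by~\eqref{eq:choice} for the pair $(\rho_\eps,\eta)$. For every $\xi$ in the set,
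\begin{align}
0\geq\frac{\dd}{\dd t}\sqrt{F\big(\rho_\eps,\eta+t(\xi-\eta)\big)}\,\Big|_{t=0}
=\frac12\tr\big[G^{-1}\sqrt{\rho_\eps}\,(\xi-\eta)\sqrt{\rho_\eps}\big]
=\frac{\tr[G]}{2}\big(\tr[R\xi]-1\big)\,,
\end{align}
where we used~\eqref{eq:tight}. Thus $\tr[R\Lambda(\sigma_{AC})]\leq\tr[R\xi]\leq1$ for every channel $\Lambda$, so $R$ is a witness. Again by~\eqref{eq:tight},
\begin{align}
\tr[\rho_{AB}R^{-1}]\leq\tr[\rho_\eps R^{-1}]=\max_{\Lambda}F\big(\rho_{AB}+\eps1_{AB},\,\Lambda(\sigma_{AC})+\eps1_{AB}\big)\,.
\end{align}
As $\eps\to0$, the right-hand side tends to $F(\rho_{AB}\|\sigma_{AC})$, because $F$ is uniformly continuous on compact sets.
\end{proof}

\section{Multiplicativity without Semi-definite Programming}\label{sec:mult}

It remains to show that witnesses are closed under tensor products. In the language of Fang, Fawzi and Fawzi~\cite{fff24}, this is a closure property of polar sets. The proofs in~\cite{bt16,bft17} certify it with a second dual variable that lives on a purifying system. We read it off from the definition: a joint recovery map, weighted by a witness on one factor, is a trace-non-increasing recovery map for the other factor. Conditioning on one factor is a familiar device from parallel repetition and from superadditivity proofs such as Piani's~\cite{piani09}.

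\begin{prop}\label{prop:mult}
For all $\rho\in\cS(AB)$, $\sigma\in\cS(AC)$, $\rho'\in\cS(A'B')$ and $\sigma'\in\cS(A'C')$,
\begin{align}
F(\rho\otimes\rho'\,\|\,\sigma\otimes\sigma')=F(\rho\|\sigma)\cdot F(\rho'\|\sigma')\,.
\end{align}
\end{prop}

\begin{proof}
The tensor product of two optimal channels gives ``$\geq$''. For the converse, let $R_{AB}$ and $R'_{A'B'}$ be witnesses for $\sigma$ and $\sigma'$, and let $\Lambda_{CC'\to BB'}$ be any channel. Define a completely positive map from $C'$ to $B'$ by
\begin{align}
\cN(X_{C'}):=\tr_{AB}\Big[R_{AB}^{1/2}\,\Lambda(\sigma_{AC}\otimes X_{C'})\,R_{AB}^{1/2}\Big]\,.
\end{align}
If $X_{C'}$ is a state, then $Y_C\mapsto\tr_{B'}[\Lambda(Y_C\otimes X_{C'})]$ is a channel from $C$ to $B$. Since $R$ is a witness, this gives $\tr[\cN(X_{C'})]\leq1$. So $\cN$ is trace-non-increasing, and adding the completely positive map $X\mapsto(\tr[X]-\tr[\cN(X)])\,\pi_{B'}$ turns it into a channel $\Lambda'_{C'\to B'}$. Since $R'$ is a witness,
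\begin{align}
\tr\big[(R\otimes R')\,\Lambda(\sigma\otimes\sigma')\big]=\tr\big[R'\,\cN(\sigma')\big]\leq\tr\big[R'\,\Lambda'(\sigma')\big]\leq1\,.
\end{align}
Hence $R\otimes R'$ is a witness for $\sigma\otimes\sigma'$, and Lemma~\ref{lem:witness} gives
\begin{align}
F(\rho\otimes\rho'\,\|\,\sigma\otimes\sigma')\leq\tr[\rho R^{-1}]\cdot\tr[\rho'(R')^{-1}]\,.
\end{align}
By the same lemma, the infimum of the right-hand side over $R$ and $R'$ is $F(\rho\|\sigma)\cdot F(\rho'\|\sigma')$.
\end{proof}

The FoR in~\eqref{eq:fr} is the case of~\eqref{eq:for} in which $B$ is left untouched and $C$ is mapped to $AC$. In particular, $F(AA';BB'|CC')_{\rho\otimes\rho'}=F(A;B|C)_\rho\cdot F(A';B'|C')_{\rho'}$ for all tripartite states $\rho$ and $\rho'$.

\section{The Fawzi-Renner Bound without Asymptotics or Complex Analysis}\label{sec:fr}

Kosaki's formula~\cite{kosaki86} writes a relative entropy as an integral of maxima of quadratic functions. Strong subadditivity follows from it by using the maximizers on $AC$ as trial operators on $ABC$. We add two observations to this classical argument. First, the maximizers on $AC$ are the Kraus operators of a channel from $C$ to $AC$. Second, one term of the quadratic function on $ABC$ can be weighted by the operator $R$ of~\eqref{eq:choice}, which brings in the fidelity achieved by that channel.

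We start with the weighted formula. For $\omega=\rho$ it is Kosaki's, and the proof is the usual computation with the relative modular operator (cf.~\cite{petz86}).

\begin{lemma}\label{lem:square}
Let $\rho,\omega,\sigma>0$ act on the same space, with $\tr[\rho]=1$, and put $R:=\sqrt\rho\,\omega^{-1}\sqrt\rho$. For $s>0$ and operators $K$ on this space, let
\begin{align}\label{eq:q}
q_s(K):=2\,\mathrm{Re}\tr[\rho K]-s\tr[K^\dagger\rho K]-\tr[RK\sigma K^\dagger]\,.
\end{align}
Then $q_s$ is maximized by the unique solution of $s\rho K+RK\sigma=\rho$, and
\begin{align}\label{eq:kosaki}
\int_0^\infty\Big(\max_Kq_s(K)-\frac1{s+1}\Big)\dd s=\tr\big[\rho(\log\omega-\log\sigma)\big]\,.
\end{align}
\end{lemma}

\begin{proof}
Use the inner product $\langle X,Y\rangle:=\tr[X^\dagger Y]$. Left multiplication by $\omega^{-1}$ and right multiplication by $\sigma$ are commuting positive definite maps. So their product $\Delta(X):=\omega^{-1}X\sigma$ is positive definite, and $(\log\Delta)(X)=X\log\sigma-(\log\omega)X$. In the variable $X=\sqrt\rho K$,
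\begin{align}
q_s(K)=2\,\mathrm{Re}\langle\sqrt\rho,X\rangle-\langle X,(s+\Delta)X\rangle\,.
\end{align}
Completing the square shows that the maximum is $\langle\sqrt\rho,(s+\Delta)^{-1}\sqrt\rho\rangle$, attained exactly when $(s+\Delta)X=\sqrt\rho$. Multiplied by $\sqrt\rho$ from the left, this is the stated equation for $K$. Finally, $\int_0^\infty\big(\frac1{s+x}-\frac1{s+1}\big)\dd s=-\log x$ for $x>0$. Hence the integral in~\eqref{eq:kosaki} equals $-\langle\sqrt\rho,(\log\Delta)\sqrt\rho\rangle=\tr[\rho(\log\omega-\log\sigma)]$.
\end{proof}

For the triple $(\rho,\omega,\sigma)=(\rho_{AC},\rho_{AC},1_A\otimes\rho_C)$ with $\rho_{AC}>0$ we have $R=1$, so the maximizer solves $s\rho_{AC}K+K\rho_C=\rho_{AC}$. Let $\rho_C=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition. Substitution shows that the solution is
\begin{align}\label{eq:kraus}
K_s:=\sum_\lambda\rho_{AC}\,(s\rho_{AC}+\lambda)^{-1}P_\lambda\,.
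\end{align}

\begin{lemma}\label{lem:channel}
For every positive definite $\rho_{AC}\in\cS(AC)$, the map
\begin{align}\label{eq:gamma}
\Gamma(X_C):=\int_0^\infty K_s\,(1_A\otimes X_C)\,K_s^\dagger\;\dd s
\end{align}
is a channel from $C$ to $AC$. Moreover, $\Gamma(X_{BC})>0$ whenever $X_{BC}>0$.
\end{lemma}

\begin{proof}
The operators $K_s$ are bounded uniformly in $s$, and $sK_s\to1_{AC}$ as $s\to\infty$. So the integral converges and defines a completely positive map. Also, $K_s$ is invertible for large $s$, which gives the last claim.

Put $g(\lambda,\mu):=\int_0^\infty(u+\lambda)^{-1}(u+\mu)^{-1}\dd u$, so that $g(\lambda,\lambda)=1/\lambda$. For $p>0$, the substitution $u=sp$ gives $\int_0^\infty p^2(sp+\lambda)^{-1}(sp+\mu)^{-1}\dd s=p\,g(\lambda,\mu)$. Applying this to the eigenvalues of $\rho_{AC}$, we get
\begin{align}
\tr_A\int_0^\infty K_s^\dagger K_s\,\dd s=\tr_A\sum_{\lambda,\mu}g(\lambda,\mu)\,P_\lambda\,\rho_{AC}\,P_\mu=\sum_{\lambda,\mu}g(\lambda,\mu)\,P_\lambda\,\rho_C\,P_\mu=\sum_\lambda P_\lambda=1_C\,.
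\end{align}
Thus $\Gamma$ preserves the trace.
\end{proof}

\begin{theorem}\label{thm:fr}
For every $\rho_{ABC}\in\cS(ABC)$ there is a channel $\Gamma_{C\to AC}$, depending only on $\rho_{AC}$, such that
\begin{align}\label{eq:main}
I(A\!:\!B|C)_\rho\geq-\log F\big(\rho_{ABC},\Gamma(\rho_{BC})\big)\geq-\log F(A;B|C)_\rho\,.
\end{align}
\end{theorem}

\begin{proof}
The second inequality holds by definition. For the first, suppose initially that $\rho:=\rho_{ABC}>0$. Take $\Gamma$ from Lemma~\ref{lem:channel}, put $\eta:=\Gamma(\rho_{BC})>0$, and define $\omega$ and $R$ by~\eqref{eq:choice}. We use Lemma~\ref{lem:square} twice. Let $q_s$ be the function~\eqref{eq:q} for the triple $(\rho,\omega,1_A\otimes\rho_{BC})$ on $ABC$, and let $q_s^0$ be the one for $(\rho_{AC},\rho_{AC},1_A\otimes\rho_C)$ on $AC$.

The operator $K_s$ maximizes $q_s^0$. It does not act on $B$, so the first two terms of $q_s(K_s\otimes1_B)$ agree with those of $q_s^0(K_s)$. Therefore
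\begin{align}
\max_Kq_s(K)-\max_Kq_s^0(K)\geq q_s(K_s\otimes1_B)-q_s^0(K_s)=\tr_{AC}\big[K_s\rho_CK_s^\dagger\big]-\tr_{ABC}\big[RK_s\rho_{BC}K_s^\dagger\big]\,.
\end{align}
Now integrate over $s$. By Lemma~\ref{lem:channel} and~\eqref{eq:tight}, the right-hand side gives $\tr[\Gamma(\rho_C)]-\tr[R\eta]=1-1=0$. The left-hand side is evaluated by~\eqref{eq:kosaki}, and we obtain
\begin{align}
\tr[\rho\log\omega]+H(BC)_\rho+H(AC)_\rho-H(C)_\rho\geq0\,.
\end{align}
Consequently,
\begin{align}
I(A\!:\!B|C)_\rho\geq\tr\big[\rho(\log\rho-\log\omega)\big]\geq-\log\tr[\omega]=-\log F(\rho,\eta)\,,
\end{align}
by Klein's inequality\footnote{This is just concavity of the scalar logarithm. If $\rho=\sum_ip_i|u_i\rangle\langle u_i|$ and $\omega=\sum_jw_j|v_j\rangle\langle v_j|$ in orthonormal eigenbases, then $\tr[\rho(\log\omega-\log\rho)]=\sum_{i,j}p_i|\langle u_i|v_j\rangle|^2\log(w_j/p_i)\leq\log\sum_jw_j$.} and~\eqref{eq:tight}.

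For a general state, apply this to $(1-\eps)\rho_{ABC}+\eps\pi_{ABC}$ with $0<\eps<1$. The resulting channels $\Gamma_\eps$ depend only on $\rho_{AC}$ and $\eps$. By compactness they converge to a channel $\Gamma$ along some sequence $\eps\to0$, which can be chosen from $\rho_{AC}$ alone. Since entropy and fidelity are continuous, \eqref{eq:main} holds for this $\Gamma$.
\end{proof}

\section{Conclusion}

We have reproved both results of~\cite{bt16} for all finite-dimensional states. For multiplicativity (Proposition~\ref{prop:mult}), a derivative and a conditioning step replace the purification, the Choi representation, the SDP for the fidelity and strong duality. For the Fawzi-Renner bound (Theorem~\ref{thm:fr}), the only inequalities used are the non-negativity of a square and the concavity of the scalar logarithm.

The channel~\eqref{eq:gamma} is a known one in a different form, although the proof does not use this. If $\rho_{AC}=\sum_pp\,Q_p$ is the spectral decomposition, then $K_s=\sum_{p,\lambda}(s+\lambda/p)^{-1}Q_pP_\lambda$. With $\beta_0(t):=\frac\pi2(\cosh(\pi t)+1)^{-1}$, one has the scalar identity $g(x,y)=\int_{\mathbb R}\beta_0(t)\,x^{-\frac{1+it}2}y^{-\frac{1-it}2}\dd t$, which is used in~\cite{sbt17} to recover Lieb's triple matrix inequality. It turns~\eqref{eq:gamma} into
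\begin{align}
\Gamma(X_C)=\int_{\mathbb R}\beta_0(t)\;\rho_{AC}^{\frac{1+it}2}\rho_C^{-\frac{1+it}2}\,X_C\,\rho_C^{-\frac{1-it}2}\rho_{AC}^{\frac{1-it}2}\;\dd t\,.
\end{align}
This is the averaged rotated Petz map of Junge {\it et al.}~\cite{junge18}. The map that they found by interpolation is thus already present in the variational proof of strong subadditivity.

The analytic methods do prove more than~\eqref{eq:fr}. They give remainder terms for data processing under general channels, and bounds in terms of the measured relative entropy~\cite{wilde15,junge18,sbt17,yang26}. We have not derived these extensions, and it would be interesting to know whether they also follow by completing a square.

\end{document}
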